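# A universal bridge between AUC and latent $R^2$ for dependent mixed-type predictors under Semiparametric Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary outcome and one continuous predictor, the Semiparametric Gaussian Copula (SGC) makes the Area Under the Curve (AUC) an explicit function of the prevalence and a latent $R^2$. We prove that this relationship is universal. Consider any number of dependent binary, ordinal, truncated and continuous predictors with a well-conditioned latent correlation matrix, and suppose that each non-continuous predictor has a small partial latent $R^2$. Then the distribution of individual risk, the best attainable ROC curve and the best attainable AUC are close to those of a single continuous predictor, and one score is nearly optimal at every prevalence. The error bounds do not depend on the dimension or the margins, and no sparsity or decay of correlations is assumed. The $R^2$ in the bridge is the variance of the best prediction of the latent outcome. The proof rests on a dimension-free central limit theorem for that outcome given the observed predictors. We also show that: i) the usual latent multiple $R^2$ does not determine AUC for mixed data; ii) the condition holds for many small effects with typical signs; iii) every well-conditioned model meets it once a bounded number of predictors are measured on a continuous scale.

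## 1. Introduction

Prediction of a binary outcome is commonly summarized in two ways. AUC measures how well cases are separated from controls, and $R^2$ measures how much variation is explained. Dey & Zipunnikov (2019) connected the two through the SGC of Fan et al. (2017), in which the outcome is a dichotomized normal variable. For one continuous predictor, they expressed AUC through the prevalence and a scale-invariant latent $R^2$. They also defined a latent $R^2$ for several predictors, left open whether it is related to AUC, and named mixed-type predictors as the next problem. Dey & Zipunnikov (2022) later developed latent regression and prediction for such data.

The same question arises in genetics. Wray et al. (2010) convert liability-scale variance explained into a maximal AUC by assuming a normally distributed genetic score. Dreyfuss et al. (2012) drop normality and obtain upper limits on AUC in place of a conversion formula.

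With dependent discrete predictors, normality is far from evident. The latent outcome given the data is a marginal of a high-dimensional truncated normal law. Its mean is not additive in the predictors, and its variance and shape change from one subject to another. The limit theorems closest to this problem do not cover it. Klartag (2007) treats most projections of a log-concave law, whereas our projection is prescribed. Chang & Stout (1993) assume that the predictors are independent given the latent trait. Naddaf & Spencer (1997) use the translation invariance of a lattice. Lee et al. (2025) treat prescribed projections of a regression posterior, but require the off-diagonal interactions in each row to be asymptotically negligible.

We show that, under an eigenvalue condition, it suffices that no non-continuous predictor is influential. The latent outcome is then conditionally almost normal, with almost the same variance for most subjects, and the one-predictor bridge follows. The hypothesis is in the spirit of the invariance principle of Mossel et al. (2010), which concerns low-degree polynomials of independent variables.

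Section 2 expresses classification accuracy through individual risk. Section 3 gives the model and the two main theorems. Section 4 contains applications and counterexamples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. AUC and Individual Risk

Let $Y$ be a binary outcome with prevalence $p=P(Y=1)\in(0,1)$. Let $X$ be a vector of predictors and $\pi=P(Y=1\mid X)$ the individual risk. The AUC of a score $s=s(X)$, denoted by $A(s)$, is the probability that a case outscores an independent control, with ties counted as one half. Writing $(\pi',s')$ for an independent copy of $(\pi,s)$ and symmetrizing gives

$$
A(s)=\frac12+\frac{E\{(\pi-\pi')\operatorname{sgn}(s-s')\}}{4p(1-p)},\qquad
A_*:=\max_sA(s)=\frac12+\frac{E|\pi-\pi'|}{4p(1-p)}.\tag{1}
$$

By the Neyman–Pearson lemma, the largest sensitivity of a possibly randomized classifier with false positive rate $t\in(0,1]$ is

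$$
\mathrm{ROC}_*(t)=p^{-1}\min_{\gamma\ge0}\big[E\{\pi-\gamma(1-\pi)\}_++\gamma t(1-p)\big].\tag{2}
$$

Both quantities depend only on the distribution of risk.

## 3. Semiparametric Gaussian Copula

### 3.1. The copula for mixed-type predictors

**Definition 1.** The pair $(Y,X)$ follows a **mixed-type SGC** if
$$
Y=I(U>\Delta),\qquad X_k=g_k(Z_k)\quad(k=1,\dots,d),
$$
where $(U,Z_1,\dots,Z_d)\sim N(0,\Sigma)$, $\Sigma$ is a correlation matrix, and each $g_k$ is nondecreasing. We call $X_k$ **continuous** if $g_k$ is strictly increasing.

This covers binary, ordinal, count and truncated predictors, with arbitrarily many and arbitrarily rare categories. Here $\Delta=\Phi^{-1}(1-p)$.

For one continuous predictor with latent correlation $\rho\in[0,1)$, the risk is distributed as
$$
\pi_\rho=\Phi\{(\rho\zeta-\Delta)/(1-\rho^2)^{1/2}\},\qquad \zeta\sim N(0,1).
$$
Write $\mathrm{ROC}_\rho$ for the corresponding curve (2). The bridge of Dey & Zipunnikov (2019) gives its AUC as

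$$
\mathcal A(\rho,p)=\frac12+\frac{4\Phi_2(\Delta,0;\rho/\sqrt2)-2\Phi(\Delta)}{4p(1-p)},\tag{3}
$$

where $\Phi_2(\cdot,\cdot;\rho)$ is the standard bivariate normal distribution function.

For any data $D$, put $R^2(D)=\operatorname{var}\{E(U\mid D)\}$. Let $X_{-k}$ denote $X$ without its $k$th coordinate.

**Definition 2.** The **latent score** is $m=E(U\mid X)$, and the **effective latent $R^2$** is $R_*^2=\operatorname{var}(m)$. The **influence** of predictor $k$ is its partial latent $R^2$,
$$
\iota_k=R^2(X_{-k},Z_k)-R^2(X_{-k}).
$$
We write $\tau$ for the largest influence of a non-continuous predictor, with $\tau=0$ if there is none.

These quantities are free of the prevalence and invariant under strictly increasing transformations of the predictors.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[\lambda,1/\lambda]$ for some $\lambda\in(0,1]$.

This allows strong dependence, such as autoregressive correlation $0.9$, and imposes no pattern on the entries of $\Sigma$. Throughout, $C$ and $\alpha$ are positive constants that depend only on $\lambda$, and $C$ may change from line to line.

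### 3.2. Bridging the best AUC and the latent $R^2$

**Theorem 1.** *Under Assumption 1, for every $d$ and all $g_1,\dots,g_d$,*
$$
E\,d_{TV}\{\mathcal L(U\mid X),\,N(m,1-R_*^2)\}\le C\tau^\alpha .
$$

Thus, up to a small error in total variation, $U$ is the latent score plus normal noise that is independent of all the predictors.

**Theorem 2.** *Under Assumption 1, let $\omega=C\{\log(e/\tau)\}^{-1/2}$, with $\omega=0$ if $\tau=0$. The following hold for every $p\in(0,1)$.*

*(a) The Wasserstein-1 distance between the distributions of $\pi$ and $\pi_{R_*}$ is at most $\omega$.*

*(b) The best attainable AUC and ROC curve satisfy*
$$
|A_*-\mathcal A(R_*,p)|\le\frac{\omega}{p(1-p)},\qquad
|\mathrm{ROC}_*(t)-\mathrm{ROC}_{R_*}(t)|\le\frac{\omega}{t\,p(1-p)} .
$$

*(c) The latent score nearly determines the risk and is nearly optimal:*
$$
E\left|\pi-\Phi\left\{\frac{m-\Delta}{(1-R_*^2)^{1/2}}\right\}\right|\le C\tau^\alpha,\qquad
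0\le A_*-A(m)\le\frac{C\tau^\alpha}{p(1-p)} .
$$

Theorem 1 is proved in Appendices A.1–A.5 and Theorem 2 in Appendix A.6.

There are two main steps. First, for a fixed value of $X$, we bound the non-normality of $U$ by its conditional covariances with the other latent coordinates. This step combines the covariance formula of Helffer & Sjöstrand (1994) with Stein's method, used in the manner of Chatterjee (2009). It also uses a series of a type familiar in homogenization (Bourgain, 2018) and the interpolation idea of Meyers (1963).

Second, we must exclude the possibility that every predictor is unimportant on average while each subject has an important predictor of their own. We do so by computing the effect of measuring one predictor twice and applying hypercontractivity. The same computation shows that the conditional variance is nearly constant.

## 4. Applications

### 4.1. Which latent $R^2$ determines AUC

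The multivariate latent $R^2$ of Dey & Zipunnikov (2019) is $R_l^2=\Sigma_{UZ}\Sigma_{ZZ}^{-1}\Sigma_{ZU}=R^2(Z)$. Since $X$ is a function of $Z$, we have $R_*^2\le R_l^2$ and $A_*\le\mathcal A(R_l,p)$. Equality holds when all predictors are continuous.

For mixed data, $(R_l^2,p)$ does not determine $A_*$. Take independent $Z_k$, each with correlation $R_l/\sqrt d$ with $U$, and let $X_k=I(Z_k>b)$. Then
$$
\tau=\frac{R_l^2}{d},\qquad R_*^2=R_l^2\,\frac{\phi(b)^2}{\Phi(b)\{1-\Phi(b)\}} .
$$
For $0<R_l<1$, Theorem 2 gives $A_*\to\mathcal A(R_*,p)$ as $d\to\infty$, and this limit varies with $b$. The bridge therefore extends to mixed data with $R_*^2$ in place of $R_l^2$.

### 4.2. Changing the prevalence

Suppose that the case definition is changed by moving $\Delta$, so that the prevalence becomes $\tilde p$. The derivative of (3) in $\rho$ is bounded and bounded away from zero. Hence the best AUC at $p$ determines $R_*$, and through it the best AUC at $\tilde p$, up to a multiple of $\omega$ that depends only on $p$ and $\tilde p$. By Theorem 2(c), the same score serves both definitions.

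### 4.3. Many small effects and a few large ones

**Proposition 1.** *Under Assumption 1, $\sum_k\iota_k\le C$. Moreover, for each $t\in(0,1)$ there is a set $\mathcal S$ of at most $C/t^2$ predictors such that replacing $X_k$ by $Z_k$ for $k\in\mathcal S$ gives a model with $\tau\le t$.*

Any failure of the bridge is thus due to the coarse measurement of a bounded number of predictors, however large $d$ is. The first claim also gives $\tau\le C/d$ in any model that is invariant under a transitive group of permutations of the predictors.

The next result covers polygenic-type models with no such symmetry.

**Corollary 1.** *Let the correlation matrix of $Z$ have eigenvalues in $[\lambda,1/\lambda]$. Let $U$ be the standardized version of $\beta^TZ+e$, where $e\sim N(0,1)$ is independent of $Z$ and $\sum_j\beta_j^2\le B$. Fix the magnitudes $|\beta_j|$ and choose the signs independently and uniformly. Then, for any $g_1,\dots,g_d$,*
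$$
E_{\rm signs}(\tau^2)\le C(\lambda,B)\max_j\beta_j^2 .
$$

If $\max_j|\beta_j|\to0$, the errors in Theorems 1 and 2 therefore vanish for all but a vanishing fraction of sign patterns. In this setting, the normality assumed by Wray et al. (2010) holds asymptotically for the best nonlinear score.

### 4.4. The role of the assumptions

The influence condition cannot be omitted. Take $d=1$, $X_1=I(Z_1>0)$, $p=1/2$ and latent correlation $\rho>0$. Then $R_*^2=2\rho^2/\pi$, where $\pi$ here denotes the constant, and
$$
A_*=\tfrac12+\pi^{-1}\arcsin\rho,\qquad \mathcal A(R_*,\tfrac12)=\tfrac12+2\pi^{-1}\arcsin(\rho/\sqrt\pi).
$$
These differ already to first order in $\rho$.

Nor can the upper eigenvalue bound be omitted. With $G,e_0,e_1,\dots$ independent and standard normal, put
$$
U=(G+e_0)/\sqrt2,\qquad Z_k=bG+(1-b^2)^{1/2}e_k,\qquad X_k=I(Z_k>1/b).
$$
Let $d=\lfloor1/\Phi(-1/b)\rfloor$ and $b\to0$. The smallest eigenvalue is eventually at least $1/2$, and $\tau=O(b^2)$. The sufficient statistic $\sum_kX_k$ converges, given $G$, to a Poisson variable with mean $\exp(G-1/2)$. So $R_*$ stays away from zero while the risk keeps an atom of non-vanishing mass, and Theorem 2(a) fails.

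## 5. Discussion

We have shown that the bridge between AUC and latent $R^2$ extends from one continuous predictor to any well-conditioned mixed-type SGC without an influential non-continuous predictor. In these models, one prevalence-free number approximately describes the entire distribution of risk.

The results have limitations. The exponent $\alpha$ produced by the proof is small, and the logarithm in Theorem 2 comes from a deconvolution step. We do not claim that either rate is sharp or numerically useful at moderate $d$. We have not proved that $\tau\to0$ is necessary for the bridge in every sequence of models. The results concern the population and do not address estimation of $R_*^2$. Finally, Assumption 1 excludes strong common factors, and Section 4.4 shows that an extension to factor models must restrict rare categories.

## Appendix: Technical details and proofs

### A.1. Preliminaries

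We use five standard results.

**(F1)** (Brascamp & Lieb, 1976.) A Gaussian vector with covariance at most $bI$, conditioned to lie in a product of intervals or points, satisfies $\operatorname{var}(h)\le bE|\nabla h|^2$. Consequently, Lipschitz functions have central moments of each order bounded in terms of $b$ and the Lipschitz constant. Applying the inequality to $h^2$ gives $Eh^4\le Cb^2E|\nabla h|^4$ when $Eh=0$.

**(F2)** (Lovász & Vempala, 2007, §5.) A log-concave density on the line with standard deviation $s$ is bounded by $1/s$. Its $q$th absolute central moment is at most $C_qs^q$.

**(F3)** (Inequalities of Gebelein and Nelson; Janson, 1997.) Let $Z$ and $V$ be jointly Gaussian vectors with largest canonical correlation at most $\rho$, and let $h=h(Z)$. Then $\operatorname{var}E(h\mid V)\le\rho^2\operatorname{var}h$ and $\|E(h\mid V)\|_{L^2}\le\|h\|_{L^{1+\rho^2}}$.

**(F4)** (Efron–Stein inequality; Boucheron et al., 2013, Theorem 3.1.) For a function $h$ of independent variables, $\operatorname{var}h\le\frac12\sum_kE(h-h^{(k)})^2$, where $h^{(k)}$ uses an independent copy of the $k$th variable.

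**(F5)** (Stein's bound; Nourdin & Peccati, 2012, Chapter 3.) If $V$ has a density and $\operatorname{cov}\{V,h(V)\}=E\{\kappa h'(V)\}$ for all smooth Lipschitz $h$, then $d_{TV}\{\mathcal L(V),N(EV,v)\}\le2E|\kappa-v|/v$ for every $v>0$.

*Smoothing.* In A.1–A.5 we multiply all latent variables by $(2/\lambda)^{1/2}$, write $Z_0$ for the rescaled $U$, and put $Z=(Z_0,\dots,Z_d)$. This changes the influences by a constant factor. With $a=\lambda^2/2$, the eigenvalues of $\operatorname{cov}(Z)$ lie in $[2,1/a]$. We may therefore write
$$
Z=W+\xi,\qquad W\sim N(0,\Omega^{-1}),\qquad \xi\sim N(0,I),\qquad aI\le\Omega\le I,
$$
with $W$ and $\xi$ independent.

Observing $X_k$ places $Z_k$ in an interval or a point, which we call its cell. Given $X=x$, the density of $W$ is proportional to $e^{-H}$, where
$$
H(w)=\tfrac12w^T\Omega w+\sum_{k\ge1}H_k(w_k).
$$
Here $H_k(w)=-\log\int_I\phi(z-w)\,dz$ for an interval $I$, and $H_k(w)=(z-w)^2/2$ for a point $z$. Differentiation gives
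$$
\nabla^2H=\Omega+I-T,\qquad T=\operatorname{diag}\{T_k(w_k)\},\qquad T_k(w)=\operatorname{var}(Z_k\mid W_k=w,X_k=x_k),
$$
with $T_0=1$. By (F1), $0\le T_k\le1$. The derivatives of $T_k$ are cumulants of a truncated normal law, so (F2) bounds them uniformly over $w$ and the cell.

*Notation.* We write $E_x$ for expectation given $X=x$, and $|\cdot|$ for the Euclidean norm. For a vector $y=(y_0,\dots,y_d)$, put $y_{-0}=(y_1,\dots,y_d)$. The symbol $\|\cdot\|_r$ denotes the $\ell^r$ norm of a vector or the Schatten norm of a matrix, and $[F]_r=(E_x\|F\|_r^r)^{1/r}$. For $r\ge2$,

$$
\sum_j|Me_j|^r\le\|M\|_r^r,\qquad \sum_j|M^Te_j|^r\le\|M\|_r^r.\tag{4}
$$

The Jacobian $\nabla F$ of a vector field has rows $\nabla F_j$.

*Covariance formula.* Let $w_t$ be the diffusion with drift $-\nabla H$ and diffusion coefficient $\sqrt2$, started at $w$. Its semigroup $P_t$ preserves the conditional law of $W$. The matrix $J_t=\partial w_t/\partial w$ solves $\dot J_t=-\nabla^2H(w_t)J_t$, so $\|J_t\|_{\rm op}\le e^{-at}$.

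Put $\mathcal KF(w)=\int_0^\infty E\{J_t^TF(w_t)\}\,dt$. The Helffer–Sjöstrand formula is

$$
\operatorname{cov}_x(f,h)=\int_0^\infty E_x(\nabla P_tf\cdot\nabla h)\,dt=E_x(\mathcal K\nabla f\cdot\nabla h).\tag{5}
$$

We use it for smooth $f$ with bounded gradient, and smooth $h$ whose gradient grows at most polynomially. Define
$$
K=\mathcal KI,\qquad u=Ke_0,\qquad c=c(x)=\operatorname{cov}_x(W,W_0).
$$
Then

$$
\|K\|_{\rm op}\le1/a,\qquad \operatorname{cov}_x(W_j,h)=E_x(Ke_j\cdot\nabla h),\qquad c=E_xu .\tag{6}
$$

The derivatives of $J_t$ in $w$ also decay exponentially in $t$, so $u$ has bounded derivatives. Equation (6) shows that $u_0$ can serve as $\kappa$ in (F5) for $V=W_0$. Our aim is to show that $u_0$ is nearly constant, both in $W$ and in $X$.

### A.2. Influences and conditional covariances

**Lemma 1.** *For $k\ge1$, $Ec_k^2\le C\iota_k^{1/2}$ and $\iota_k\le CEu_k^2$.*

*Proof.* Fix $X_{-k}$. Let $f(z)$ and $n(z)$ be the conditional means of $W_0$ and $W_k$ given $(X_{-k},Z_k=z)$. Then $\iota_k=E\operatorname{var}\{f(Z_k)\mid X_{-k}\}$.

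The conditional law of $W$ is an exponential family in $z$ with statistic $W_k$. Hence $f'=\operatorname{cov}(W_0,W_k\mid X_{-k},Z_k=z)$, and $f''$ is a third cumulant. Both are bounded by (F1).

The density $\nu$ of $Z_k$ given $X_{-k}$ satisfies $\nu'/\nu=-E(\xi_k\mid X_{-k},Z_k)$, whose second moment is at most one. With $\bar f=\int f\nu$, integration by parts gives
$$
Ef'^2=-E\{(f-\bar f)(f''+f'\nu'/\nu)\}\le C\iota_k^{1/2}.
$$
By the law of total covariance, $c_k=E_xf'(Z_k)+\operatorname{cov}_x\{f(Z_k),n(Z_k)\}$. The last term has second moment at most $CE\operatorname{var}(f\mid X)\le C\iota_k$. This proves the first bound.

For the second, put $G=\{W_k-n(Z_k)\}f'(Z_k)$ and $\psi(w)=E_x(G\mid W_k=w)$. Then $E_xG^2\le CE_xf'^2$, and
$$
\psi'(w)=E_x(f'\mid W_k=w)+\operatorname{cov}_x(G,Z_k\mid W_k=w).
$$
Since $T_k\le1$, it follows that $E_x\psi'^2\le CE_xf'^2$. By (6),
$$
E_xf'^2=\operatorname{cov}_x(W_0,G)=E_x(u_k\psi'),
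$$
so $E_xf'^2\le CE_xu_k^2$. Finally, $\iota_k\le CEf'^2$ by (F1). ∎

### A.3. An estimate for a fixed value of the predictors

For $r\ge2$, put $\Gamma=\Gamma_r(x)=\sum_{k\ge1}|c_k(x)|^r$.

**Lemma 2.** *There is $r_0\in(2,4)$, depending only on $\lambda$, such that for all $x$ and all $r\in[2,r_0]$,*
$$
[u_{-0}]_r^r+[\nabla u]_r^r\le C\,\Gamma .
$$

*Proof.* Put $\mathcal RF=\int_0^\infty e^{-t(\Omega+I)}P_tF\,dt$ and $\vartheta=1/(1+a)<1$. We have $\nabla P_tF=E\{\nabla F(w_t)J_t\}$. Jensen's inequality and stationarity therefore give

$$
[\mathcal RF]_2\le\vartheta[F]_2,\qquad[\nabla\mathcal RF]_r\le\vartheta[\nabla F]_r.\tag{7}
$$

Also $\nabla(TF)=T\nabla F+\operatorname{diag}(T_k'F_k)$ and $T_0'=0$, so

$$
[\nabla(TF)]_r\le[\nabla F]_r+C[F_{-0}]_r.\tag{8}
$$

Let $\mathcal L$ be the generator of $P_t$. The field $y_t=E(J_t^T)e_0$ solves $\partial_ty=\mathcal Ly-(\Omega+I)y+Ty$ with initial value $e_0$. Integrating Duhamel's formula over $t$ yields

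$$
u=\mathcal R(e_0+Tu).\tag{9}
$$

By (7)–(9), $[\nabla u]_r\le\vartheta[\nabla u]_r+C[u_{-0}]_r$. It thus suffices to bound $[u_{-0}]_r$.

Write $F^\circ=F-E_xF$. The operator $\mathcal R$ maps constants to constants and centred fields to centred fields. Hence $u-c=\mathcal R(Tu)^\circ$, and iteration gives, in $L^2$,
$$
u-c=\sum_{n\ge1}v_n,\qquad v_1=\mathcal R(Tc)^\circ,\qquad v_{n+1}=\mathcal R(Tv_n)^\circ .
$$
Since $T_0$ is constant, $c_0$ does not enter this series. Keeping $x$ fixed, regard $v_n$ as a linear function of an arbitrary vector $y$ substituted for $c_{-0}$. By (7),
$$
[v_n]_2\le\vartheta^n\|y\|_2 .
$$

Each coordinate of $v_n$ is centred, so (F1) and (4) give $[v_n]_4\le C[\nabla v_n]_4$. By (7) and (8), $[\nabla v_1]_4\le C\|y\|_4$ and $[\nabla v_{n+1}]_4\le[\nabla v_n]_4+C[v_n]_4$. Therefore
$$
[v_n]_4\le C^n\|y\|_4 .
$$

The Riesz–Thorin theorem now gives $[v_n]_r\le2(\vartheta^{1-t}C^t)^n\|y\|_r$, where $1/r=(1-t)/2+t/4$. Choose $r_0>2$ so that $\vartheta^{1-t}C^t\le(1+\vartheta)/2$ for $r\le r_0$. Summing over $n$ gives $[u-c]_r\le C\|c_{-0}\|_r$. ∎

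### A.4. The effect of measuring one predictor twice

For $\eta\in(0,1]$, split the noise as
$$
V=W+(1-\eta)^{1/2}\zeta,\qquad Z=V+\eta^{1/2}\zeta',\qquad Z^*=V+\eta^{1/2}\zeta'',
$$
where $\zeta,\zeta',\zeta''$ are independent standard normal vectors, independent of $W$. The replicate of predictor $k$ is $X_k^*=g_k(Z_k^*)$. Put $\mathcal G_k=\sigma(X,X_k^*)$.

Fix $k\ge1$. Given $(W,Z)$, the variable $Z_k^*$ is normal with mean $(1-\eta)Z_k+\eta W_k$ and variance $\eta(2-\eta)$. The law of $(Z_k,Z_k^*)$ given $(W,X)$ depends on $W$ only through $W_k$, and its score with respect to $W_k$ is
$$
q_1=\{Z_k-E(Z_k\mid W_k,X_k)\}+\frac{Z_k^*-(1-\eta)Z_k-\eta W_k}{2-\eta}.
$$
The two terms are conditionally independent, with variances $T_k$ and $\eta/(2-\eta)$. Moreover, $\partial q_1/\partial W_k=-E(q_1^2\mid W,X)$.

Put $q_2=q_1^2-E(q_1^2\mid W,X)$ and $S_i=E(q_i\mid W,\mathcal G_k)$, suppressing $k$ in the notation. For bounded $\theta=\theta(X_k^*)$, the function $\psi(w)=E_x(\theta\mid W_k=w)$ then satisfies

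$$
\psi'(W_k)=E_x(\theta S_1\mid W),\qquad\psi''(W_k)=E_x(\theta S_2\mid W).\tag{10}
$$

The next lemma says that a close replicate carries little new information, whatever the cell.

**Lemma 3.** *With $\varepsilon=\eta^{1/16}$, we have $E(|S_i|^q\mid W,X)\le C\varepsilon$ for $i=1,2$ and $2\le q\le8$.*

*Proof.* Condition on $W$ and $X$, and write $w=W_k$ and $s^2=T_k(w)$. By (F2), the $L^{16}$ norms of $q_1$ and $q_2$ are at most $C(s+\eta^{1/2})$. This proves the claim when $s\le\eta^{1/8}$.

Suppose that $s>\eta^{1/8}$. The truncated normal density of $Z_k$ is at most $1/s$. By integration by parts, $E(Z_k-w)$ is the difference of its limits at the endpoints of the cell, so $|E(Z_k-w)|\le1/s$. Hence
$$
E(Z_k^*-Z_k)^2\le\eta^2(1+s^{-2})+2\eta\le C\eta .
$$
If $X_k^*\ne X_k$, then either $Z_k$ is within $\eta^{1/4}$ of an endpoint or $|Z_k^*-Z_k|>\eta^{1/4}$. Thus
$$
\ell:=P(X_k^*\ne X_k)\le2\eta^{1/4}/s+C\eta^{1/2}\le C\eta^{1/8}.
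$$
We may assume that $\ell\le1/2$, since otherwise $\eta$ is bounded below and the claim is immediate.

By Jensen's and the Cauchy–Schwarz inequalities, the event $X_k^*\ne X_k$ contributes at most $C\ell^{1/2}$ to $E|S_i|^q$. On its complement, because $Eq_i=0$,
$$
|S_i|=|E\{q_iI(X_k^*\ne X_k)\}|/(1-\ell)\le C\ell^{1/2}.
$$
The two bounds give the claim. ∎

Let $c^k=\operatorname{cov}(W,W_0\mid\mathcal G_k)$ and $B_{kj}=c_j^k-c_j$.

**Lemma 4.** *Uniformly in $x$, $\eta\in(0,1]$ and $r\in[2,r_0]$,*

$$
\sum_{j,k\ge1}E_x\big(|c_j|^{r-2}B_{kj}^2+|B_{kj}|^r\big)\le C\varepsilon\Gamma,\tag{11}
$$

$$
\sum_{k\ge1}E_xB_{k0}^2\le C\Gamma^{2/r}.\tag{12}
$$

*Proof.* Put $F_j=W_0^\circ W_j^\circ$, $L_{kj}=E(F_j\mid\mathcal G_k)-c_j$ and $D_k=E(W^\circ\mid\mathcal G_k)$. Write $D_{kj}$ for the coordinates of $D_k$. Then
$$
B_{kj}=L_{kj}-D_{kj}D_{k0}.
$$

*Exact formulas.* Let $\psi=\psi(W_k)$ be as in (10). Applying (6) to $W_0$, and then (5) and (6) to the two resulting terms, gives
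$$
\operatorname{cov}_x(F_j,\psi)=\operatorname{cov}_x(u_j,\psi)+\operatorname{cov}_x(W_j,u_k\psi')=E_x(M_{kj}\psi'+N_{kj}\psi''),
$$
where
$$
M=\mathcal K\{(\nabla u)^T\}+(\nabla u)K,\qquad N=\operatorname{diag}(0,u_1,\dots,u_d)K .
$$
Likewise, $\operatorname{cov}_x(W_j,\psi)=E_x(K_{kj}\psi')$. Since $\theta$ in (10) is arbitrary,

$$
L_{kj}=E(M_{kj}S_1+N_{kj}S_2\mid\mathcal G_k),\qquad D_{kj}=E(K_{kj}S_1\mid\mathcal G_k).\tag{13}
$$

It suffices to prove (11) and (12) with $B_{kj}$ replaced by each of its two terms.

*The linear term.* Put $b_j^2=|Me_j|^2+|Ne_j|^2$. We have $[\mathcal KF]_r\le[F]_r/a$ and $\|K\|_{\rm op}\le1/a$. So (4) and Lemma 2 give $\sum_{j\ge0}E_xb_j^r\le C\Gamma$. By (13), Jensen's inequality and Lemma 3,
$$
\sum_kE_xL_{kj}^2\le C\varepsilon E_xb_j^2,\qquad\sum_kE_x|L_{kj}|^r\le C\varepsilon E_xb_j^r .
$$
Since $|c_j|^{r-2}b_j^2\le|c_j|^r+b_j^r$, this term satisfies (11). Since $E_xb_0^2\le C\Gamma^{2/r}$, it satisfies (12).

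*The product term.* For a fixed cell, $q_1$ is a $C$-Lipschitz function of $(W_k,Z_k,Z_k^*)$. By (F1),
$$
\operatorname{var}(S_1\mid\mathcal G_k)\le\operatorname{var}(q_1\mid\mathcal G_k)\le C .
$$
With $\bar S=E(S_1\mid\mathcal G_k)$, equation (13) therefore gives
$$
1+|D_k|\le C(1+|\bar S|)\le C(1+|S_1|)(1+|S_1-\bar S|).
$$
Move the $\mathcal G_k$-measurable factor $1+|D_k|$ inside $D_{k0}=E(u_kS_1\mid\mathcal G_k)$ and apply the conditional Cauchy–Schwarz inequality. This gives
$$
(1+|D_k|)|D_{k0}|\le C\big[E\{u_k^2S_1^2(1+|S_1|)^2\mid\mathcal G_k\}\big]^{1/2}.
$$
By Lemmas 2 and 3, it follows that

$$
\sum_kE_x\{(1+|D_k|)^r|D_{k0}|^r\}\le C\varepsilon[u_{-0}]_r^r\le C\varepsilon\Gamma.\tag{14}
$$

Also, (13) gives $\sum_kE_xD_{kj}^2\le C\varepsilon E_x|Ke_j|^2\le C\varepsilon$ for each $j$. Now
$$
|c_j|^{r-2}D_{kj}^2D_{k0}^2+|D_{kj}D_{k0}|^r\le D_{kj}^2|c_j|^r+(D_{kj}^2+|D_{kj}|^r)|D_{k0}|^r .
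$$
Summing over $j,k\ge1$ and using (14) proves (11) for this term.

Finally, $|u|$ and $\Gamma$ are bounded, so (13) and Lemmas 2 and 3 give
$$
\sum_kE_xD_{k0}^4\le C\sum_{k\ge1}E_xu_k^4\le C\Gamma\le C\Gamma^{2/r}.
$$
This proves (12). ∎

### A.5. Proof of Theorem 1

Assume first that $\iota_k\le\tau$ for all $k$, including the continuous predictors.

*Step 1: symmetry.* Let $X^{(k)}$ be $X$ with $X_k$ replaced by $X_k^*$. Exchanging $X_k$ and $X_k^*$ preserves the joint law with $(W,X_{-k})$ and leaves $c^k$ unchanged. So $\{c(X),c^k\}$ and $\{c(X^{(k)}),c^k\}$ have the same law.

Given $V$, the predictors are independent and $X_k^*$ is an independent copy of $X_k$. For continuous $h$, (F4) and the triangle inequality give

$$
E\operatorname{var}\{h(c_j)\mid V\}\le2\sum_kE\{h(c_j+B_{kj})-h(c_j)\}^2.\tag{15}
$$

*Step 2: the conditional covariances are small.* The squared canonical correlations of $Z$ and $V$ are at most $1-a\eta$. Take $h(y)=|y|^{r/2}$, with $r(2-a\eta)\le4$. By (F3),
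$$
E|c_j|^r=E\operatorname{var}\{h(c_j)\mid V\}+E[E\{h(c_j)\mid V\}^2]\le E\operatorname{var}\{h(c_j)\mid V\}+(Ec_j^2)^{r/2}.
$$
We have $\{h(y+b)-h(y)\}^2\le C(|y|^{r-2}b^2+|b|^r)$. Summing over $j\ge1$ and using (15) and (11) gives
$$
E\Gamma\le C\eta^{1/16}E\Gamma+\sum_{j\ge1}(Ec_j^2)^{r/2},
$$
where $C$ depends on neither $\eta$ nor $r$.

Fix $\eta$ so that $C\eta^{1/16}\le1/2$, and then fix $r=\min\{r_0,4/(2-a\eta)\}>2$. Both depend only on $\lambda$. Since $\sum_jc_j^2\le a^{-2}$, Lemma 1 yields

$$
E\Gamma\le C\max_{j\ge1}(Ec_j^2)^{r/2-1}\le C\tau^{(r-2)/4}.\tag{16}
$$

*Step 3: $u_0$ is nearly constant.* By (F3), (15) with $h(y)=y$, and (12),
$$
\operatorname{var}(c_0)\le(a\eta)^{-1}E\operatorname{var}(c_0\mid V)\le CE\Gamma^{2/r}.
$$
By (F1) and Lemma 2, $E_x(u_0-c_0)^2\le CE_x|\nabla u_0|^2\le C\Gamma^{2/r}$. With $v=Ec_0$, equation (16) gives
$$
E|u_0-v|\le C(E\Gamma)^{1/r}\le C\tau^\alpha,\qquad\alpha=\frac{r-2}{4r}.
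$$

Now $v=E\operatorname{var}(W_0\mid X)\ge\operatorname{var}(W_0\mid Z)\ge1/2$. By (6) and (F5), applied for each $x$,
$$
E\,d_{TV}[\mathcal L(W_0\mid X),N\{E(W_0\mid X),v\}]\le C\tau^\alpha .
$$
Adding the independent variable $\xi_0$ cannot increase total variation, and $v+1=E\operatorname{var}(Z_0\mid X)$. Undoing the scaling proves the theorem in this case.

*Step 4: influential continuous predictors.* Return to the original scale. Replace each continuous predictor by $n$ continuous predictors
$$
Z_{k,i}=n^{-1/2}Z_k+e_{k,i}-\bar e_k\qquad(i=1,\dots,n),
$$
where the $e_{k,i}$ are new independent standard normal variables with average $\bar e_k$. This vector is an orthogonal transformation of $Z_k$ and $n-1$ independent standard normal variables. So Assumption 1, the conditional law of $U$, and the influences of the non-continuous predictors are all unchanged.

If $Z_{k,i}$ is omitted, the remaining predictors still determine $X_{-k}$ and $Z_k-n^{-1/2}Z_{k,i}$. By the proof of Lemma 1, $m$ is $C$-Lipschitz in $Z_k$. Each new predictor therefore has influence at most $C/n$. Apply Steps 1–3 and let $n\to\infty$. ∎

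### A.6. Proof of Theorem 2

Let $\delta=C\tau^\alpha$ be the bound in Theorem 1. Put $\sigma^2=1-R_*^2\ge\lambda$ and $\tilde\pi=\Phi\{(m-\Delta)/\sigma\}$. Theorem 1 gives $E|\pi-\tilde\pi|\le\delta$. Since $\tilde\pi$ increases with $m$,
$$
E\{(\pi-\pi')\operatorname{sgn}(m-m')\}\ge E|\tilde\pi-\tilde\pi'|-2\delta\ge E|\pi-\pi'|-4\delta .
$$
Together with (1), this proves (c).

For (a), we deconvolve, as in the stability theory of Cramér's theorem (Sapogov, 1951). Since $U$ is standard normal, Theorem 1 implies

$$
|Ee^{itm}-e^{-t^2R_*^2/2}|\le2\delta e^{t^2/2}.\tag{17}
$$

If $\delta=0$, then $m$ is exactly normal. If $\delta\ge1/e$, then (a) is trivial for large $C$. Otherwise put $b=\{\log(1/\delta)\}^{1/2}$, and let $h$ be $C$-Lipschitz with $|h|\le1$.

Multiply $h$ by a Lipschitz cutoff that equals one on $[-b,b]$ and vanishes outside $[-b-1,b+1]$. By Chebyshev's inequality, this changes $Eh(m)$ and $Eh(R_*\zeta)$ by at most $b^{-2}$.

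Next convolve with a probability density whose first absolute moment is at most $C/b$ and whose Fourier transform vanishes outside $[-b,b]$. This changes the function by at most $C/b$. By Fourier inversion and (17), the two expectations of the resulting function differ by at most $Cb^2\delta e^{b^2/2}\le C/b$. Thus
$$
|Eh(m)-Eh(R_*\zeta)|\le C/b .
$$
Take $h(y)=h_0[\Phi\{(y-\Delta)/\sigma\}]$, where $h_0$ is 1-Lipschitz on $[0,1]$ and $h_0(0)=0$. The Wasserstein distance in (a) is then at most $\delta+C/b\le\omega$.

For (b), part (a) shows that $E|\pi-\pi'|$ is within $2\omega$ of its value for $\pi_{R_*}$, and (1) gives the AUC bound. In (2), the bracket equals $p$ at $\gamma=0$, so for both risk distributions we may restrict to $\gamma\le p/\{t(1-p)\}$. The integrand is $(1+\gamma)$-Lipschitz in $\pi$. The two curves therefore differ by at most $\omega[1/p+1/\{t(1-p)\}]\le\omega/\{tp(1-p)\}$. ∎

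### A.7. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Lemma 1 and $|u|\le1/a$ give $\sum_k\iota_k\le C$.

Let $X^{\mathcal S}$ be the data with $X_k$ replaced by $Z_k$ for $k\in\mathcal S$, and let $\iota_k(\mathcal S)$ be the corresponding influences. Start from $\mathcal S_0=\emptyset$ and put
$$
\mathcal S_{i+1}=\mathcal S_i\cup\{k:\iota_k(\mathcal S_i)>t/2\}.
$$
Each step adds at most $C/t$ indices. The gains $h_i=R^2(X^{\mathcal S_{i+1}})-R^2(X^{\mathcal S_i})$ are nonnegative and sum to at most one. Hence $h_i+h_{i+1}\le t/2$ for some $i\le4/t$.

Take $\mathcal S=\mathcal S_{i+1}$, which has at most $C/t^2$ elements, and let $k\notin\mathcal S$. If $k\notin\mathcal S_{i+2}$, then $\iota_k(\mathcal S)\le t/2$. Otherwise, by monotonicity of $R^2$ in the data,
$$
\iota_k(\mathcal S)\le R^2(X^{\mathcal S_{i+2}})-R^2(X^{\mathcal S_i}_{-k})\le h_i+h_{i+1}+\iota_k(\mathcal S_i)\le t.\qquad∎
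$$

*Proof of Corollary 1.* Here constants may also depend on $B$. Assumption 1 holds, with a smaller $\lambda$, for every choice of signs.

Let $Q_k$ be the covariance matrix of $E(Z\mid X_{-k},Z_k)-E(Z\mid X_{-k})$, where $Z=(Z_1,\dots,Z_d)$. It does not depend on $\beta$, and
$$
\iota_k=\beta^TQ_k\beta/\operatorname{var}(\beta^TZ+e).
$$
The denominator lies in $[1,C]$, so Proposition 1 gives $\sum_k\beta^TQ_k\beta\le C$.

As in Lemma 1, the derivative of $E(Z_{-k}\mid X_{-k},Z_k=z)$ is, up to scaling, the conditional covariance of $Z_{-k}$ with $W_k$. Its Euclidean norm is bounded by (F1). A second application of (F1) gives $\operatorname{tr}Q_k\le C$.

Since $Q_k$ is positive semidefinite,
$$
E_{\rm signs}(\beta^TQ_k\beta)^2\le3\Big(\sum_j\beta_j^2Q_{k,jj}\Big)^2\le C\max_j\beta_j^2\;E_{\rm signs}(\beta^TQ_k\beta).
$$
Summing over $k$ and using $\tau^2\le\sum_k\iota_k^2$ completes the proof. ∎
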